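# Unobserved Downlink Noise in One-Point Zero-Order Federated Learning: The Optimal Rate and the Price of Blindness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zero-order federated learning over wireless links, each device evaluates its loss at a noisy copy of the broadcast model and answers with scalars. Mhanna and Assaad absorb this downlink noise into the objective and prove a rate close to $K^{-1/3}$ for the squared gradient norm after $K$ rounds. We determine how far the rate can be improved when the downlink noise is Gaussian. With the same two scalars per device and no channel estimation, the server can attain $\tilde O(dK^{-2/3})$ in dimension $d$. A server that is told the downlink realization attains $O((d/K)^{2/3})$. We prove that both rates are optimal up to logarithms when $K$ lies between a polynomial and a stretched exponential of $d$. In this range, not observing the downlink costs a factor $\sqrt d$ in rounds. We also show that this penalty stops growing with $d$ in very high dimension.

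## I. Introduction

A zero-order (ZO) method optimizes a function from its values alone. In the one-point model, the randomness is redrawn at every query. The classical gradient estimator [2] multiplies one perturbed value by the direction of the perturbation. A large perturbation biases it and a small one inflates its variance. For smooth nonconvex functions, balancing the two gives $\mathbb E\|\nabla F\|^2\approx K^{-1/3}$.

Such estimators suit federated learning (FL) [3] because devices upload scalars in place of vectors. In the 1P-ZOFL method of Mhanna and Assaad [1], $N$ devices send a pilot and then a loss value over an unknown fading channel. The downlink is also noisy. When the server broadcasts $\theta\in\mathbb R^d$, device $i$ evaluates its loss at $h_i^{DL}\theta+n_i^{DL}$. In [1], these channel variables are part of the randomness that defines the expected loss. Written out, the objective is

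$$F(\theta)=\sum_{i=1}^N\mathbb E\, f_i\big(h_i^{DL}\theta+n_i^{DL},S_i\big),\tag{1}$$

where $S_i$ is the local data. We keep this objective and ask how many rounds are needed to find a point with $\|\nabla F\|\le\epsilon$.

### A. Motivation for This Work

**Downlink noise.** Analyses of FL usually treat this noise as an impairment [4]. However, under the Gaussian noise model of [1, Appendix A], it makes (1) a Gaussian convolution, which is far smoother than the analysis in [1] assumes. The usual estimator for such a convolution [5] multiplies the loss by the Gaussian perturbation. Here the server cannot form it, because it never sees $n_i^{DL}$.

**Existing rates.** The method of [1] needs about $\epsilon^{-6}$ rounds. Assaad, Nehme and Debbah [6] reach $\epsilon^{-4}$ using two evaluations on the same sample. For smoothness of order $\beta$, kernel estimators [7], [8] give the rate $(d^2/K)^{(\beta-1)/(2\beta-1)}$, which approaches $d^2\epsilon^{-4}$ queries as $\beta$ grows.

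**Existing lower bounds.** Xia and Yuan [9] prove an $\Omega(d\epsilon^{-4})$ bound for smooth stochastic ZO optimization, building on the chain of [10]. They use dimension at least of order $\epsilon^{-2}$ and unbounded objectives. Ou, Paudice and Wang [11] treat fixed dimension with exact oracles. Neither result applies to Gaussian convolutions of bounded losses.

### B. Contribution

Call the server *blind* if it sees only the uplink signals, as in [1]. Call it *informed* if it is also told the downlink realizations after each round. We prove the following round complexities, where tildes hide logarithms and $c$ is an absolute constant.

| Server | Rounds | Dimensions |
|---|---|---|
| Blind | $\tilde\Theta(d^{3/2}\epsilon^{-3})$ | $\log^c(1/\epsilon)\le d\le\epsilon^{-1/4}$ |
| Informed | $\tilde\Theta(d\,\epsilon^{-3})$ | $\log^c(1/\epsilon)\le d\le\epsilon^{-1/4}$ |
| Blind | $\tilde O(d\,\epsilon^{-3}\min\{\sqrt d,1/\epsilon\})$ | all $d$ |

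The main result is the blind lower bound. It allows arbitrary adaptive queries in $\mathbb R^d$, and its instances satisfy all the assumptions that [1] places on the losses. Its new ingredient is a degree-six polynomial whose approximate stationary points compute a high-degree function of a hidden vector. Partial knowledge of the vector is useless for predicting that function.

Several other ingredients are known. Our estimator uses Richardson extrapolation, in the spirit of [7], and our update is the Hessian-corrected momentum of [12], [13]. Chains of hidden stages come from [10], and [9] also pairs a chain with a separate space in which each stage poses an estimation problem. Hidden valleys go back to [14], and periodic hard instances appear in [15]. Hiding information in a bounded multilinear map is inspired by [16].

## II. Algorithm

### A. The 1P-VRFL Algorithm

A round has the three steps of [1]:

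1. The devices send a unit pilot, and the server receives $\sum_i(h_i+n_i)$.
2. The server broadcasts a point $\theta$.
3. The devices send their losses, and the server receives $\sum_i\big(h_i'f_i(h_i^{DL}\theta+n_i^{DL},S_i)+n_i'\big)$.

All random variables are independent across devices and rounds, and of each other, except for the pair $(h_i,h_i')$.

**Assumption 1.** The pair $(h_i,h_i')$ is centered Gaussian with variances $\sigma_h^2$ and covariance $K_{hh}\ne0$. The noises $n_i,n_i'$ are $\mathcal N(0,\sigma_n^2)$.

**Assumption 2.** $n_i^{DL}\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $|h_i^{DL}|\le1$.

**Assumption 3.** Each $f_i(\cdot,S_i)$ is Lipschitz, and $|f_i|\le C$.

Assumption 2 is our addition to the hypotheses of [1]. We rescale so that $\sigma=1$ and $NC=1$. Implicit constants may depend on $N$ and the channel parameters, but not on $d$, $K$ or $\epsilon$.

Let $Y(\theta)$ be the product of the two received sums, divided by $K_{hh}$. This product is also used in [6]. Suppose $\theta$ is chosen independently of the current pilot. Given the loss values, the two sums are centered jointly Gaussian with covariance $K_{hh}\sum_if_i$. Hence $\mathbb EY(\theta)=F(\theta)$, and the conditional second moment of $Y$ is at most a constant $V^2$.

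Algorithm 1 is a one-point variance-reduced method. It uses estimates $G(\theta)$ of $\nabla F(\theta)$ and $H(\theta,v)$ of $\nabla^2F(\theta)v$ for unit $v$. Each estimate takes one round, so the total is $3K$ rounds.

> **Algorithm 1: 1P-VRFL**
>
> **Input:** $\theta_0$, $K$, $\alpha$, $\gamma$
>
> 1. Let $g_0$ be the average of $K$ independent copies of $G(\theta_0)$.
> 2. For $k=0,\dots,K-1$, set $\theta_{k+1}=\theta_k-\alpha g_k$, draw $\theta_k'$ uniformly from the segment $[\theta_k,\theta_{k+1}]$, and set
> $$g_{k+1}=(1-\gamma)\Big(g_k-\alpha\|g_k\|\,H\big(\theta_k',g_k/\|g_k\|\big)\Big)+\gamma\,G(\theta_{k+1}).$$
> Omit the $H$ term if $g_k=0$.
> 3. Return $\hat\theta$ drawn uniformly from $\theta_0,\dots,\theta_{K-1}$.

### B. The Estimated Gradient

Write $P_t\psi(\theta)=\mathbb E\psi(\theta+\sqrt tZ)$, where $Z$ is standard Gaussian. Given $h^{DL}=h$, the received model has the law of $h(\theta+Z)+\sqrt{1-h^2}Z'$, with $Z'$ an independent copy of $Z$. Therefore

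$$F=P_1\bar f\quad\text{for some }\bar f\text{ with }|\bar f|\le1.$$

Gaussian integration by parts gives $\nabla P_t\psi=t^{-1/2}\mathbb E[\psi(\theta+\sqrt tZ)Z]$, and

$$\|\nabla P_t\psi\|^2\le P_t(\psi^2)/t,\qquad\|\nabla^2P_t\psi\|\le2\|\psi\|_\infty/t.\tag{2}$$

A blind server can add its own noise of variance $t$, estimate $\nabla P_tF$, and extrapolate to $t=0$. For an integer $\ell$ and $1\le j\le\ell$, put

$$\omega_j=\frac{2(-1)^{j-1}(\ell!)^2}{(\ell-j)!\,(\ell+j)!},\qquad t_j(r)=\frac{j^2}{8\ell^2\sqrt r}.$$

**Lemma 1.** Every bounded $\psi$ on $\mathbb R^r$ satisfies
$$\Big\|P_{1/2}\psi-\sum_j\omega_jP_{1/2+t_j(r)}\psi\Big\|_\infty\le2^{1-\ell}\|\psi\|_\infty.$$

*Proof:* See Appendix A.

Let $t_j=t_j(d)$ and $t_j'=t_j(1)$. Draw independently $J,J'$ uniform on $\{1,\dots,\ell\}$, $\Phi\sim\mathcal N(0,I)$ and $\xi\sim\mathcal N(0,1)$. The blind estimates are

$$G(\theta)=\frac{\ell\omega_J}{\sqrt{t_J}}\,Y\big(\theta+\sqrt{t_J}\,\Phi\big)\Phi,\qquad H(\theta,v)=\frac{\ell\omega_{J'}\xi}{\sqrt{t'_{J'}}}\,G\big(\theta+\sqrt{t'_{J'}}\,\xi v\big).\tag{3}$$

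The informed estimates are

$$G(\theta)=Y(\theta)\sum_ih_i^{DL}n_i^{DL},\qquad H(\theta,v)=Y(\theta)\sum_i(h_i^{DL})^2\big(\langle n_i^{DL},v\rangle n_i^{DL}-v\big).\tag{4}$$

**Lemma 2.** The estimates (3) have bias $O(\ell^22^{-\ell})$ and second moment $O(\ell^6d^{3/2})$. The estimates (4) are unbiased and have second moment $O(d)$.

*Proof:* See Appendix A.

## III. Convergence Analysis

Assumptions 1–3 are in force throughout.

### A. 1P-VRFL Convergence

**Lemma 3.** Suppose $G$ and $H$ have bias at most $K^{-1/3}$ and second moment at most $\Sigma^2$, where $\Sigma\ge1$ and $K\ge\max\{64,\Sigma^2\}$. Take $\alpha=(K\Sigma^4)^{-1/3}$ and $\gamma=12\alpha^2\Sigma^2$. Then

$$\frac1K\sum_{k<K}\mathbb E\Big[\|\nabla F(\theta_k)\|^2+\tfrac13\|g_k\|^2\Big]\le29\Big(\frac{\Sigma^2}K\Big)^{2/3}.$$

**Theorem 1.** For every $d$ and $K\ge2$, Algorithm 1 with suitable parameters attains

$$\mathbb E\|\nabla F(\hat\theta)\|^2=O\big(dK^{-2/3}\log^4K\big)$$

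with a blind server, and $O((d/K)^{2/3})$ with an informed server.

*Proofs:* See Appendix B-A.

### B. The Lower Bound

A general server chooses its broadcasts and its output by any randomized rule based on its past observations.

**Theorem 2.** There is an absolute constant $c$ such that the following holds for all sufficiently small $\epsilon$ and all $d$ with $\log^c(1/\epsilon)\le d\le\epsilon^{-1/4}$. Suppose a server uses $K$ rounds, where

$$K\le\frac{d^{3/2}}{\epsilon^3\log^c(1/\epsilon)}\ \text{ if it is blind},\qquad K\le\frac d{\epsilon^3\log^c(1/\epsilon)}\ \text{ if it is informed}.$$

Then on some instance with $h_i^{DL}=1$, its output satisfies $\mathbb P(\|\nabla F(\hat\theta)\|\le\epsilon)\le1/5$. This remains true if the server receives each loss value exactly.

*Proof:* See Appendix D.

In particular, both rates in Theorem 1 are minimax optimal up to logarithms for $d^{14}\le K\le\exp(d^{c'})$, with $c'>0$ absolute. No guarantee that is polynomial in $d$ can have an exponent of $K$ better than $2/3$.

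The idea of the proof is as follows. The instance has about $1/\epsilon$ consecutive stages, each with a hidden *key*. A blind query reveals a key only from within a ball of radius about $d^{1/4}$, so learning the key takes about $d^{3/2}\epsilon^{-2}$ rounds. A linear test of the key would not force this cost, since a query of norm $d^{1/4}$ passes it with correlation only $d^{-1/4}$. We therefore test a high-degree function of the key, computed by the *lock* of the next lemma.

Let $L=\lceil\ln(1/\epsilon)\rceil$. A quantity is *negligible* if it is $O(\epsilon^a)$ for every fixed $a$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability.

Take the complete binary tree of height $\mathsf h=\lceil\log_2L\rceil$, with root $o$ and $D=2^{\mathsf h}<2L$ leaves. Put $\bar n=(2D-1)n$. A vector $x\in\mathbb R^{\bar n}$ has one block $x_v\in\mathbb R^n$ per node. A key is a vector supported on the leaves, and a random key has independent $\mathcal N(0,I/n)$ leaves.

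**Lemma 4.** There are absolute constants $c_1,c_2\ge1$ with the following property. Let $\epsilon$ be small, $\delta=L^{-c_1}$, $n\ge L^{c_2}$ and $\bar n\le\epsilon^{-1/4}$. Then there exist:

- a map $W$ from keys to $\mathbb R^n$;
- a set of *regular* keys, containing a random key w.o.p., on which $\|w\|\le2\sqrt D$ and $\|W(w)\|\le2$;
- a real polynomial $U$ with $|U(z)|\le O(D)(1+\|z\|)^6$ on $\mathbb C^{\bar n}$.

They satisfy the following.

**(a)** If $x_v$ is a block of largest norm and $\|x_v\|\ge16$, then $\langle\nabla_vU(x),x_v\rangle\ge\delta\|x_v\|^6$.

**(b)** If $w$ is regular and $\|\nabla U(x)-w\|\le\delta$, then $\langle W(w),x_o\rangle\ge3/4$.

**(c)** Let $w$ be a random key. A procedure adaptively chooses at most $q$ vectors $b$ with $\|b\|^2\le B$. For each, it sees $\langle b_v,w_v\rangle+\mathcal N(0,1)$ at every leaf, with independent noises. Along the way it makes at most $\epsilon^{-5}$ guesses $\zeta\in\mathbb R^n$ with $\|\zeta\|\le2\bar n^{1/4}$. If $qB\le10^{-4}n^2$, the probability that some guess has $\langle W(w),\zeta\rangle\ge1/4$ is at most $1/20$.

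*Proof:* See Appendix C.

### C. Convergence in Very High Dimension

Some upper limit on $d$ is necessary in the blind part of Theorem 2.

**Theorem 3.** For every $d$ and $\epsilon\le1/2$, a blind server can find $\hat\theta$ with $\mathbb P(\|\nabla F(\hat\theta)\|\le\epsilon)\ge2/3$ in $O(d\epsilon^{-4}\log^6(d/\epsilon))$ rounds.

*Proof:* See Appendix B-B.

## IV. Conclusion

Gaussian downlink noise raises the attainable exponent of one-point wireless FL from $1/3$ to $2/3$. In the range of Theorem 2 this is optimal, and not observing the noise multiplies the number of rounds by $\sqrt d$, up to logarithms. The results concern the objective (1), not the loss of a noiselessly received model. We have not determined the exact complexity for constant $d$ or for $d>\epsilon^{-1/4}$, nor the optimal dependence on $N$.

## Appendix A. On the Estimated Gradient

### A. Proof of Lemma 1: Extrapolation

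For complex $z$ with $\operatorname{Re}z>0$, the kernel of $P_z$ on $\mathbb R^r$ has $L^1$ norm $(|z|/\operatorname{Re}z)^{r/2}$. On a disc of radius $1/(4\sqrt r)$ around a real point at least $1/2$, we have $|\operatorname{Im}z|\le\operatorname{Re}z/\sqrt r$. The norm there is at most $(1+1/r)^{r/4}\le2$. Cauchy's estimate gives

$$\Big|\frac{d^\ell}{dt^\ell}P_{1/2+t}\psi(\theta)\Big|\le2\,\ell!\,(4\sqrt r)^\ell\|\psi\|_\infty\qquad(t\ge0).$$

The numbers $\omega_j=\prod_{i\ne j}i^2/(i^2-j^2)$ are the Lagrange weights at $0$ for the nodes $t_j(r)$. The interpolation remainder is therefore at most $2(4\sqrt r)^\ell\prod_jt_j(r)\,\|\psi\|_\infty\le2^{1-\ell}\|\psi\|_\infty$. ∎

### B. Proof of Lemma 2: Bias and Second Moment

Since $|\omega_j|\le2$, we have $\mathbb E[\ell^2\omega_J^2/t_J(r)]\le53\ell^3\sqrt r$. Thus $\mathbb E\|G\|^2\le53\ell^3V^2d^{3/2}$ and $\mathbb E\|H\|^2\le53^2\ell^6V^2d^{3/2}$.

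Integration by parts gives $\mathbb EG=\sum_j\omega_j\nabla P_{t_j}F$. Put $\mathcal E=P_{1/2}\bar f-\sum_j\omega_jP_{1/2+t_j}\bar f$. The bias of $G$ is $b=-\nabla P_{1/2}\mathcal E$, so by (2),

$$\|b(\theta)\|^2\le2P_{1/2}(\mathcal E^2)(\theta).\tag{5}$$

Lemma 1 yields $\|b\|=O(2^{-\ell})$.

For $H$, fix a unit vector $e$ and let $\varphi(s)=\partial_v\partial_eF(\theta+sv)$. If $G$ were unbiased, $\langle e,\mathbb EH\rangle$ would equal $\sum_j\omega_jP_{t_j'}\varphi(0)$. By (2), $\varphi=P_{1/2}\varphi_0$ for a function $\varphi_0$ on $\mathbb R$ with $|\varphi_0|\le4$. Apply Lemma 1 with $r=1$ and use $\sum_j|\omega_j|/\sqrt{t_j'}\le6\ell^2$. This gives

$$\|\mathbb EH-\nabla^2F(\theta)v\|\le8\cdot2^{-\ell}+6\ell^2\max_j\mathbb E\Big[|\xi|\,\big\|b\big(\theta+\sqrt{t_j'}\,\xi v\big)\big\|\Big],\tag{6}$$

which is $O(\ell^22^{-\ell})$.

For (4), terms involving two different devices have mean zero. The remaining terms give $\nabla F$ and $\nabla^2F\,v$ by integration by parts. Both second moments are at most $NV^2(d+1)$. ∎

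## Appendix B. 1P-VRFL Algorithm Convergence

### A. Proofs of Lemma 3 and Theorem 1: Convergence Rate

Note that $\alpha\le1/4$ and $\gamma<1$. Let $e_k=g_k-\nabla F(\theta_k)$. Given the past, $e_{k+1}$ has mean $(1-\gamma)e_k+b_k$ with $\|b_k\|\le K^{-1/3}(\gamma+\alpha\|g_k\|)$. Its variance is at most $\Sigma^2(\gamma^2+\alpha^2\|g_k\|^2)$.

By convexity, $\|(1-\gamma)e_k+b_k\|^2\le(1-\gamma)\|e_k\|^2+\|b_k\|^2/\gamma$. Since $2K^{-2/3}/\gamma\le\Sigma^2$,

$$\mathbb E\|e_{k+1}\|^2\le(1-\gamma)\mathbb E\|e_k\|^2+2\Sigma^2\big(\gamma^2+\alpha^2\mathbb E\|g_k\|^2\big).$$

Summing over $k$ gives

$$\sum_{k<K}\mathbb E\|e_k\|^2\le\frac{\mathbb E\|e_0\|^2}\gamma+2\gamma K\Sigma^2+\frac16\sum_{k<K}\mathbb E\|g_k\|^2.$$

By (2), $F$ is 2-smooth, so

$$F(\theta_{k+1})\le F(\theta_k)-\frac\alpha2\Big(\|\nabla F(\theta_k)\|^2+\frac12\|g_k\|^2-\|e_k\|^2\Big).$$

As $|F|\le1$, the average in Lemma 3 is at most

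$$\frac4{\alpha K}+\frac{\mathbb E\|e_0\|^2}{\gamma K}+2\gamma\Sigma^2.$$

Put $\rho=(\Sigma^2/K)^{2/3}\le1$. Then $\alpha K=1/\rho$, $\gamma\Sigma^2=12\rho$, $\gamma K\ge12$ and $\mathbb E\|e_0\|^2\le2\rho$. The total is at most $29\rho$, which proves Lemma 3.

Theorem 1 follows from Lemma 2 with $\ell=\lceil\log_2K\rceil+O(1)$. If $K<\max\{64,\Sigma^2\}$, it follows from $\|\nabla F\|\le1$. ∎

### B. Proof of Theorem 3: Random Initialization

Let $p=(2000/\epsilon)^2$, and use $t_j=t_j(p)$ in (3). The second moments are then at most $\Sigma^2=O(\ell^6d\sqrt p)$. Take $K=\lceil\Sigma^2(290/\epsilon^2)^{3/2}\rceil$, with $\ell$ a large constant multiple of $\log(d/\epsilon)$.

We use the following theorem [17]. For $p>2$, a symmetric submarkovian semigroup extends to a holomorphic contraction semigroup on $L^p$ in the sector

$$|\arg z|<\frac\pi2-\arctan\frac{p-2}{2\sqrt{p-1}}.$$

This sector contains all $z\ne0$ with $|\operatorname{Im}z|\le\operatorname{Re}z/\sqrt p$. Repeating the proof of Lemma 1 after pairing with a function in the dual space gives

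$$\Big\|P_{1/2}\psi-\sum_j\omega_jP_{1/2+t_j(p)}\psi\Big\|_p\le2^{-\ell}\|\psi\|_p.$$

Draw $\theta_0$ uniformly from $[-Q,Q]^d$. Apply this inequality to $\bar f$ restricted to $[-Q-\sqrt Q,Q+\sqrt Q]^d$. As $Q\to\infty$, the volume ratio of the cubes tends to one. The effect of the restriction on $P_{1/2}|\mathcal E|^p(\theta_0)$ tends to zero uniformly in $\bar f$ and $\theta_0$. Hence $\mathbb EP_{1/2}|\mathcal E|^p(\theta_0)\le2^{(1-\ell)p}$ for some $Q=Q(d,p,\ell)$.

With probability at least $0.9$, therefore, $P_{1/2}|\mathcal E|^p(\theta_0)\le2^{(2-\ell)p}$. Fix such a $\theta_0$. Change the Gaussian center in (5) from $\theta$ to $\theta_0$ and apply Hölder's inequality with exponent $p/2$. This gives

$$\|b(\theta)\|^2\le2\cdot4^{2-\ell}\exp\big(4\|\theta-\theta_0\|^2/p\big).$$

By (6), both biases are $O(\ell^22^{-\ell})\le K^{-1/3}$ on the ball of radius $\sqrt p$ around $\theta_0$.

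Lemma 3 applies to a modified run that uses exact derivatives outside this ball. Here $\epsilon^2/300\le\rho\le\epsilon^2/290$. The modified output is thus $\epsilon$-stationary with probability at least $0.9$. The expected path length is at most $\alpha K\sqrt{87\rho}\le200/\epsilon$. So with probability at least $0.9$, the modified run stays in the ball and coincides with the real run. The total failure probability is at most $0.3$. ∎

## Appendix C. On the Lock

### A. Construction

For each internal node $v$, draw a bilinear map $\mathcal A_v:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with independent $\mathcal N(0,1/n)$ coefficients. A union bound over three $1/6$-nets of the unit sphere, each of size at most $13^n$, shows that w.o.p.

$$\|\mathcal A_v(a,b)\|\le10\|a\|\|b\|\quad\text{for all }v,a,b.\tag{7}$$

Set $W_v=w_v$ at leaves, and $W_v=\mathcal A_v(W_{v0},W_{v1})$ at a node with children $v0,v1$. Put $W(w)=W_o$. Call $w$ regular if $|\|W_v\|-1|\le\delta$ for all $v$.

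For a random key and random maps, each $\|W_v\|$ is a product of fewer than $2D$ factors distributed as $\|\mathcal N(0,I_n/n)\|$. Each factor is within $L/\sqrt n$ of one w.o.p., so the key is regular w.o.p. if $c_2$ is large. By Markov's inequality, we can fix maps that satisfy (7) and for which a random key is regular w.o.p.

Let $|v|$ be the height of $v$. Put $p_v=\mathcal A_v(x_{v0},x_{v1})$ at internal nodes and $p_v=0$ at leaves. For a constant $\lambda\in(0,1]$ chosen below, define

$$U(x)=\sum_v\lambda^{|v|}\Big(\tfrac16\|x_v\|^6-\langle x_v,p_v\rangle+\tfrac12\|p_v\|^2\Big).$$

The growth bound on $U$ follows from (7). Let $v'$ be the parent of $v$, and let $J_v$ be the linear map $x_v\mapsto p_{v'}$. Then

$$\lambda^{-|v|}\nabla_vU=\|x_v\|^4x_v-p_v+\lambda J_v^\top(p_{v'}-x_{v'}),\tag{8}$$

with the last term absent at the root. Our choice of $c_1$ will ensure $\delta\le\lambda^{\mathsf h}/2$.

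### B. Proof of Lemma 4(a) and (b): Stationary Points

If $v$ has the largest norm $M\ge16$, then (7) and (8) give

$$\langle\nabla_vU,x_v\rangle\ge\lambda^{|v|}(M^6-120M^4)\ge\lambda^{|v|}M^6/2.\tag{9}$$

This proves (a).

Under the hypothesis of (b), $\|\nabla_vU\|$ is at most $3$ at leaves and at most $\delta$ elsewhere. So (9) forces $M<16$. Let $e_j=\max_{|v|=j}\|x_v-W_v\|$, with $e_{-1}=e_{\mathsf h+1}=0$. For $|v|=j$, bilinearity gives

$$\|p_v-W_v\|\le180e_{j-1}\ \ (j\ge1),\qquad\|p_{v'}-x_{v'}\|\le180e_j+e_{j+1},\qquad\|J_v\|\le160.$$

We also use the elementary inequality

$$\big\langle\|a\|^4a-\|b\|^4b,\ a-b\big\rangle\ge\tfrac12\|b\|^4\|a-b\|^2.$$

Apply it with $a=x_v$ and $b=W_v$, noting that $\|W_v\|^4W_v=W_v+O(\delta)$. Together with (8), this yields

$$e_j\le c_*\big(e_{j-1}+\lambda e_j+\lambda e_{j+1}+\lambda^{-\mathsf h}\delta\big),$$

where $c_*\ge1$ is absolute and does not depend on $\lambda$.

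Choose $\lambda=1/(20c_*^2)$. Then $E=\max_je_j/(4c_*)^j$ satisfies $E\le E/2+c_*\lambda^{-\mathsf h}\delta$. Hence

$$\|x_o-W_o\|\le2c_*(4c_*/\lambda)^{\mathsf h}\delta.$$

Since $2^{\mathsf h}<2L$, a large $c_1$ makes this at most $1/10$ and also gives $\delta\le\lambda^{\mathsf h}/2$. Thus $\langle W_o,x_o\rangle\ge3/4$. ∎

### C. Proof of Lemma 4(c): Unpredictability

Given the observations so far, the leaves are independent Gaussians with covariances at most $I/n$. Their posterior mean $\hat w$ is a martingale starting at zero, and each increment has second moment at most $B/n^2$. By Doob's inequality, $\|\hat w\|\le1/20$ throughout, except with probability $400qB/n^2\le1/25$.

Consider a guess $\zeta$ made while $\|\hat w\|\le1/20$. Induction with (7) gives $10\|W_v(\hat w)\|\le2^{-2^{|v|}}$. Therefore

$$|\langle W(\hat w),\zeta\rangle|\le2\bar n^{1/4}2^{-L}<1/8.$$

Replace the leaves of $\hat w$ by those of $w$, from left to right. Multilinearity gives

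$$W(w)-W(\hat w)=\sum_{\text{leaves }v}\mathcal L_v(w_v-\hat w_v).$$

The linear map $\mathcal L_v$ does not involve $w_v$. It is a composition of $\mathsf h$ of the bilinear maps, each with one argument fixed to a node value of $w$ or of $\hat w$. Thus $\|\mathcal L_v\|\le20^{\mathsf h}$ when $w$ is regular.

Condition on the observations and on the other leaves. Whenever $\|\mathcal L_v\|\le20^{\mathsf h}$, the variable $\langle\mathcal L_v(w_v-\hat w_v),\zeta\rangle$ is centered Gaussian. For large $c_2$, its standard deviation is at most

$$2\bar n^{1/4}20^{\mathsf h}/\sqrt n\le1/(8DL).$$

It therefore exceeds $1/(8D)$ with negligible probability. A union bound over leaves and guesses finishes the proof. ∎

## Appendix D. Proof of Theorem 2

### A. The Hard Function

Take integers $n$ and $T\ge n^4$, to be fixed in part D. We take $n$ as in Lemma 4 and large enough that $2D/\delta^2\le\sqrt{\bar n}/2$. Set

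$$\kappa=1/L,\qquad m=L^2,\qquad\mu=\delta\kappa/8,\qquad\Lambda=L^3/\delta,\qquad\eta=\mu/(2m).$$

We build a bounded function $\phi$ and study $\Psi(\theta)=\mathbb E\phi(\tilde\theta)$, where $\tilde\theta=\theta+\kappa Z$.

**Coordinates.** Group 1 has $2(2m+1)$ coordinates and half-width $R_1=T+5$. Group 2 has $2\bar n$ coordinates and half-width $R_2=3+1/\delta$. Other coordinates are unused.

Write a coordinate of group $j$ as $2R_jk+z$, with $k\in\mathbb Z$ and $z\in[-R_j,R_j)$. Its *type* is $(-1)^k$ and its *offset* is $z$. Let $\varsigma_j$ be the majority type in group $j$, with ties resolved as $+1$.

- The offsets of the first $2m+1$ coordinates of type $\varsigma_1$ in group 1 form $(s,y)\in\mathbb R\times\mathbb R^{2m}$.
- The offsets of the first $\bar n$ coordinates of type $\varsigma_2$ in group 2 form $x\in\mathbb R^{\bar n}$.

**Secrets.** Independently for $t=1,\dots,T$, draw a random key $w_t$ conditioned to be regular, and a uniform $u_t\in\{\pm1\}^m$. Let $y^{(t)}$ be the first half of $y$ for even $t$ and the second half for odd $t$. Define

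$$a_t(y)=\frac1m\sum_{j=1}^mu_{t,j}\,\mathrm{clip}_{[-2,2]}\big(y_j^{(t)}\big).$$

Set $a_t\equiv1$ for $t\le0$ and $a_t\equiv0$ for $t>T$.

**Terms.** Define the indicators

$$\chi=\mathbf 1\big\{\|x\|^2\le\kappa^2\bar n+\sqrt{\bar n},\ \text{and }|z|\le R_2-1\text{ for all offsets of group 2}\big\},$$

$$\chi_t=\mathbf 1\big\{|s-t|\le\tfrac14,\ \max(a_{t-1},a_t)\ge\tfrac14\big\},$$

and the functions

$$\phi_0=\Lambda s\Big(1-2\cdot\mathbf 1\{a_{\lfloor s\rfloor}\ge\tfrac12\}\Big)-\mu\big(a_{\lfloor s\rfloor}-\tfrac14\big)_++\frac\mu m\sum_{j=1}^{2m}(|y_j|-1)_+,$$

$$\phi_t=\chi\chi_t\Big(\varsigma_2\langle w_t,x\rangle+\varsigma_1\mu\,(a_{t-1}+a_t)\,\mathbf 1\{\langle W(w_t),x_o\rangle\ge\tfrac12\}\Big),\qquad1\le t\le T.$$

At any point, at most one $\phi_t$ with $t\ge1$ is nonzero.

Let $U^\flat(x)=\mathbb EU(x+\mathrm i\kappa Z)$. This real polynomial satisfies $\mathbb EU^\flat(x+\kappa Z)=U(x)$, because nonconstant monomials in circular complex Gaussians have mean zero.

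Let $A_1=L^{O(1)}T$ bound $|\phi_0|+\sum_{t\ge1}|\phi_t|$, and let $A_2=L^{O(1)}n^3$ bound $|U^\flat|+\sum_{t\ge1}|\phi_t|$, uniformly over points and secrets. Give each coordinate of group $j$ the *wall*

$$\frac{4A_j}\kappa(-1)^k\big((|z|-R_j+2)_+-2\big).$$

A wall is continuous. It is linear with slope $\pm4A_j/\kappa$ within distance $2$ of a change of type, and locally constant elsewhere. Finally, let

$$\phi=(\text{sum of walls})+\varsigma_1\phi_0+\varsigma_2U^\flat(x)-\sum_{t=1}^T\phi_t.$$

This function is periodic. Since $n^4\le T$, the absolute values of its terms sum to at most $A=L^{c_3}T$, for an absolute constant $c_3$.

**Effect of the noise.** W.o.p., $\|\kappa Z\|_\infty\le1/16$. If no type changes, then $s$ and every $a_t$ move by at most $1/16$. Also, w.o.p.,

$$\big|\|x+\kappa Z\|^2-\|x\|^2-\kappa^2\bar n\big|\le2\|x\|+\kappa\sqrt{\bar n}.\tag{10}$$

We have $\nabla\Psi=\kappa^{-1}\mathbb E[\phi(\tilde\theta)Z]$, and all moments involved are polynomial in $1/\epsilon$. Hence changing the formula for $\phi$ on an event of negligible probability changes $\Psi$ and $\nabla\Psi$ negligibly. We omit such errors below.

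### B. Location of the Stationary Points

**Lemma 5.** If $\|\nabla\Psi(\theta)\|\le\eta$, then $a_T\ge1/4$ at $\tilde\theta$ w.o.p.

*Proof.* **Step 1: the types are fixed.** Suppose an offset in group $j$ has $|z|>R_j-3/2$. Its wall contributes $\pm4A_j/\kappa$ to that partial derivative. By (2), the other terms contribute at most $A_j/\kappa$ in absolute value, which is a contradiction.

So all offsets satisfy $|z|\le R_j-3/2$. W.o.p. no type changes and the offset condition in $\chi$ holds. For a coordinate of $(s,y)$ or $x$, the wall derivative multiplied by $\varsigma_j$ is zero or has the sign of that coordinate. It is zero when $|z|\le R_j-3$.

**Step 2: $x$ is small.** Let $M$ be the largest block norm of $x$. By (2), the smoothed sum $\sum_{t\ge1}\phi_t$ has gradient norm at most

$$\kappa^{-1}\big(2\sqrt D(\|x\|+1)+4\mu\big)=O\big(L^2(M+1)\big).\tag{11}$$

If $M\ge16$, take the inner product of $\varsigma_2\nabla\Psi$ with the largest block. The walls contribute a nonnegative amount, so Lemma 4(a) gives $\delta M^5\le L^3M$. In all cases, then, $M\le1/\delta$. The walls therefore do not act on $x$. Moreover $\|x\|^2\le\sqrt{\bar n}/2$, so $\chi=1$ w.o.p. by (10).

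**Step 3: the derivative in $s$.** Let $\mathcal T=\{t-1,t\}$ if $|s-t|\le1/8$ for an integer $t$, and $\mathcal T=\{\lfloor s\rfloor\}$ otherwise. W.o.p., $\lfloor\tilde s\rfloor\in\mathcal T$. By (2) and (11), all terms except the wall and the first term of $\phi_0$ contribute $O(L^2/\delta)\le\Lambda/2$ to $|\partial_s\Psi|$. This excludes two situations:

1. $s\ge7/8$ and $a_t\le3/8$ for all $t\in\mathcal T$, since then $\varsigma_1\partial_s\Psi\ge\Lambda/2$.
2. $s<T+7/8$ and $a_t\ge3/4$ for all $t\in\mathcal T$, since then $\varsigma_1\partial_s\Psi\le-\Lambda/2$.

The second situation includes every point with $s<7/8$.

**Step 4: the remaining intermediate points.** Suppose $7/8\le s<T+7/8$ and $a_t>3/8$ for some $t\in\mathcal T$. We show that the second situation holds.

If $|s-t|\le1/8$ for an integer $t$, then $\chi_t=1$ w.o.p. The derivative in $x$ gives $\|\nabla U(x)-w_t\|\le\eta+4\mu/\kappa<\delta$. By Lemma 4(b), the last indicator in $\phi_t$ equals one w.o.p. Thus $\varsigma_1\phi$ contains the term $-\mu(a_{t-1}+a_t)$.

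Otherwise $\mathcal T=\{t\}$ and $a_t>3/8$. W.o.p., $\chi_t$ and $\chi_{t+1}$ then depend only on $\tilde s$, and the second term of $\phi_0$ supplies $-\mu a_t$.

In either case, fix $r\in\mathcal T$ with $r\ge1$, and suppose $z=u_{r,j}y_j^{(r)}<3/4$ for some $j$. Over the range of the noise, every term of $\varsigma_1\phi$ is nonincreasing in $z$. Here we use that $a_{r-1}$ and $a_{r+1}$ depend on the other half of $y$. One term decreases at rate $\mu/m$: it is $-\mu a_r$ if $z\ge-3/2$, and the last term of $\phi_0$ otherwise. This contradicts $\eta=\mu/(2m)$. Hence $a_r\ge3/4$ for all $r\in\mathcal T$, which is the second situation.

Only $s\ge T+7/8$ remains, with $a_t>3/8$ for some $t\in\mathcal T$. That index must be $T$. ∎

### C. The Cost of the Stages

Consider the following game. The reply to a query $\theta$ is a random sign with mean $\phi(\tilde\theta)/(2A)$. An informed player also sees $\tilde\theta$. We count the output as query $K+1$. Put

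$$B=\begin{cases}2L^3\sqrt{\bar n}/A^2&\text{(blind)},\\L^3\bar n/A^2&\text{(informed)},\end{cases}\qquad q=\lfloor10^{-4}n^2/B\rfloor.$$

**Lemma 6.** If $K\le\min\{Tq/2,\epsilon^{-4}\}$, the output has $\|\nabla\Psi\|\le\eta$ with probability at most $1/5$ over the secrets and the game.

*Proof.* Say that a query *reaches* $t$ if

$$\mathbb P_Z\big(a_r\ge\tfrac14\text{ at }\tilde\theta\text{ for some }r\ge t\big)>\epsilon^{10}.$$

Let $\tau_t$ be the index of the first such query, or $\infty$ if there is none. Then $1=\tau_0\le\tau_1\le\cdots$. We claim that for $1\le t\le T$,

$$\mathbb P(\tau_t<\infty,\ \tau_t\le\tau_{t-1}+q)\le1/10.\tag{12}$$

By Lemma 5, success implies $\tau_T\le K+1$. At least $T/2$ of the events in (12) then occur, so the lemma follows from (12) and Markov's inequality.

**Removing later secrets.** Fix $t$ and condition on the secrets with smaller index. In $\phi$, set $a_r\equiv0$ for $r\ge t$ and delete the second summand of $\phi_t$. The result has the form

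$$\phi_{<t}-\langle w_t,\beta\rangle,\qquad\beta=\varsigma_2\,\chi\,\mathbf 1\{|s-t|\le\tfrac14,\ a_{t-1}\ge\tfrac14\}\,x.$$

Both $\phi_{<t}$ and $\beta$ depend only on the conditioned secrets. This function equals $\phi$ wherever $a_r<1/4$ for all $r\ge t$ and $\chi\,\mathbf 1\{\langle W(w_t),x_o\rangle\ge1/2\}=0$.

We use three properties of a query:

- It is *active* if $\mathbb P_Z(a_{t-1}\ge1/4\text{ at }\tilde\theta)>\epsilon^{10}$.
- It is *central* if all its group 2 offsets have $|z|\le R_2-1/2$ and $\|x\|^2\le2\sqrt{\bar n}$.
- It *opens the lock* if it is central and $\langle W(w_t),x_o\rangle\ge1/4$.

For a query that is not central, $\chi=0$ at $\tilde\theta$ w.o.p., by the offset condition or by (10). For a central query that does not open the lock, $\langle W(w_t),\tilde x_o\rangle<1/2$ w.o.p.

**A reference game.** Let the reply have mean $(\phi_{<t}(\tilde\theta)-\langle w_t,b\rangle)/(2A)$. Here $b=0$ unless the query is active and central. For active central queries, take

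$$b=\mathbb E_Z\beta(\tilde\theta)\ \text{ (blind)},\qquad b=\beta(\tilde\theta)\ \text{ (informed)}.$$

Stop when the $(q+1)$-th active query or the output is posed.

Until a query reaches $t$ or opens the lock, the observations in the two games differ by $O(\epsilon^{10})$ in total variation per round. In the blind case this uses that $\tilde\theta$ is hidden, so only the mean of the sign matters. The games can therefore be coupled up to and including the posing of that query, with failure probability $o(1)$.

In the reference game, the queries are independent of $u_t,\dots,u_T$. For fixed $y$, Hoeffding's inequality gives $\mathbb P(a_r(y)\ge1/4)\le e^{-m/128}$. By Markov's inequality and a union bound, w.o.p. no query reaches $t$.

**The lock stays closed.** In the informed case, $\|b\|^2\le\bar n$ by the definition of $\chi$. In the blind case, $\|\mathbb E[\chi Z]\|\le1$ gives $\|b\|\le\|x\|+1$. Hence $\|b\|^2\le3\sqrt{\bar n}$.

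At negligible cost, replace $w_t$ by an unconditioned random key and clip all means to $[-1,1]$. Apply the measurement of Lemma 4(c) with the vector $L\sqrt D\,b/(2A)$, whose squared norm is at most $B$. Summing the $D$ observations and dividing by $L\sqrt D$ gives

$$\langle w_t,b\rangle/(2A)+\mathcal N(0,L^{-2}).$$

Use this value in place of $\langle w_t,b\rangle/(2A)$ to generate the reply. For regular keys, the original mean lies in $[-3/4,3/4]$. Clipping therefore has negligible effect, and the added centered noise changes the law of the sign negligibly.

The reference game is thus simulated with at most $q$ measurements. Regard the block $x_o$ of each central query as a guess. By Lemma 4(c), the lock is opened with probability at most $1/20+o(1)$.

It follows that in the real game, with probability at least $0.9$, no query up to and including the $(q+1)$-th active one reaches $t$. Every active query has index at least $\tau_{t-1}$. This proves (12). ∎

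### D. Realization as a Federated Instance

Let $\psi(\theta)=\phi(\kappa\theta/\sqrt2)/(2A)$, so that $|\psi|\le1/2$. For $|a|\le1/2$, let $\mathcal Q(a,\cdot)$ be the quantile function of the density $(1+az)/2$ on $[-1,1]$. This density has mean $a/3$, and implicit differentiation gives $|\partial_a\mathcal Q|\le1$. With $S_1$ uniform on $[0,1]$, set

$$f_1(\theta,S_1)=C\,\mathcal Q\big(P_1\psi(\theta),S_1\big),\qquad f_i=0\quad(i>1).$$

These losses are Lipschitz and bounded by $C$. With $h_i^{DL}=1$,

$$F(\theta)=\frac C3P_2\psi(\theta)=\frac C{6A}\Psi\big(\kappa\theta/\sqrt2\big).$$

This objective has a bounded Hessian and, being periodic, a global minimizer.

Given $n_1^{DL}$, a loss value can be generated as follows. Draw a fresh standard Gaussian $Z'$ and a sign $\xi$ with mean $\psi(\theta+n_1^{DL}+Z')$. Then return $C$ times a sample from the density $(1+\xi z)/2$. The sign $\xi$ is exactly the reply of the game to the query $\kappa\theta/\sqrt2$, with $Z=(n_1^{DL}+Z')/\sqrt2$. An informed player can also sample $n_1^{DL}$ given $Z$. The other channel variables are independent of the secrets. So a player can simulate any server of the corresponding kind with one query per round.

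Choose $T=\lfloor\epsilon^{-1}L^{-c_4}\rfloor$ and $n=\lfloor dL^{-c_4}\rfloor$. Take the absolute constant $c_4\ge2$ large enough that, for small $\epsilon$,

$$\frac{C\kappa\eta}{6\sqrt2A}\ge\epsilon.$$

Then $\|\nabla F\|\le\epsilon$ implies $\|\nabla\Psi\|\le\eta$ at the rescaled point. The condition $d\le\epsilon^{-1/4}$ gives $n^4\le T$. For large $c$, the condition $d\ge\log^c(1/\epsilon)$ gives the required lower bounds on $n$, as well as $2\bar n+4m+2\le d$.

Finally, $Tq/2\le\epsilon^{-4}$, and

$$\frac{Tq}2\ge\begin{cases}d^{3/2}\epsilon^{-3}L^{-O(1)}&\text{(blind)},\\d\,\epsilon^{-3}L^{-O(1)}&\text{(informed)}.\end{cases}$$

Lemma 6 bounds the success probability by $1/5$ on average over the secrets, and hence for some fixed choice of them. ∎
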